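# Sharp Disturbance Limits for Adaptive Safety-Critical Control of Unknown Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how small a disturbance must be for an unknown continuous-time linear system to be kept safe while it is learned. We consider plants with $m$ inputs, measured state, bounded matrices, and fixed bounds on the controllability index $\nu$ and its conditioning. The state starts within the disturbance level of the origin, and the state and input must stay in Euclidean balls. With a known model, the common radius need only be a constant multiple of the disturbance bound. With an unknown model and $\nu\ge2$, the least multiple achievable by a deterministic controller is $\Theta(\sqrt m\,(m/\log m)^{\nu-1})$. If the state dimension is $\nu m$, it is $\Theta((m/\log m)^{\nu-1})$. This second rate is attained by a recursive least squares estimator that chooses its own experiments, and randomization cannot improve it. Both rates persist for sampling periods up to a small multiple of $(\log m)/m$, whereas any fixed period forces a cost exponential in $m$.

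## I. Introduction

A controller that learns its plant online must respect constraints during the period in which it knows least. Disturbances hurt twice in this period: they push the state toward the constraints, and they hide the response from which the plant is to be learned. A basic question is therefore how large a disturbance can be tolerated, and how this level falls as the plant grows.

Most work on adaptive safety builds on control barrier functions [1], combined with parameter update laws [2] or shrinking sets of candidate parameters [3]. Our starting point is the paper of Cohen, Mann, Leahy, and Belta [4]. They run recursive least squares (RLS) on a history stack of recorded data and enclose the true parameters in a zonotope despite additive disturbances. Their guarantee assumes that the stack becomes exciting and that one barrier function serves every parameter in the zonotope. Related designs admit parameter-dependent barriers [5] or input constraints [6]. All of these give sufficient conditions for particular architectures. In the converse direction, Saligrama [7] studies when safety withholds the information needed for low regret. We know of no continuous-time result giving the disturbance tolerance of the best controller as a function of plant size.

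The available evidence comes from discrete time and is discouraging. Chen and Hazan [8] proved that any controller for unknown strongly controllable linear systems can be forced into a transient exponential in the dimension. They also gave an exponential upper bound under bounded disturbances. Better bounds hold when there are few unstable modes [9], [10], although the noisy bound in [10] remains exponential in the number of inputs. An exact minimax value was recently found for a scalar problem [11]. In continuous time, funnel control [12] prescribes transients for structured plants when the input is not bounded in advance. Miller [13] and Ornik et al. [14] estimate the input response by fast probing, an idea that we borrow.

Here we prove matching necessary and sufficient conditions for the continuous-time version of the class in [8], with fixed index $\nu$, fixed conditioning, and ball constraints. They rest on a *resolution time* $\tau$, which is the time needed to distinguish the effect of one input direction from the disturbance. Up to constants, and a prefactor $\sqrt m$ when the state dimension is unrestricted, safety is possible exactly when the ratio of the constraint radius to the disturbance bound exceeds $e^{\Theta(m\tau)}$. We first turn short input pulses into a regression problem and solve it with RLS (Sec. III). We then construct a safe controller, and extend the polynomial upper bound to uniformly stabilizable plants and, locally, to smooth nonlinear plants (Sec. IV). Finally, we prove the converse and derive the rates in the abstract (Sec. V). There we also show that safety can be secured long before any estimator can guarantee a smaller diameter for the parameter set.

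## II. Preliminaries and Problem Formulation

*Notation*: We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\|\cdot\|_F$ for the Frobenius norm, and $e_i$ for the standard basis vectors. An integer $\nu\ge1$ and a number $\kappa>1$ are fixed throughout. Unless stated otherwise, $c,C,C_1,\dots$ are positive constants depending only on $\nu$ and $\kappa$. The symbols $\lesssim$ and $\asymp$ denote inequality and equality up to such constants.

The plant is
$$\dot x=Ax+Bu+d(t),\qquad \|d(t)\|\le\bar d,\qquad \|x(0)\|\le\bar d,\tag{1}$$
where $x\in\mathbb R^n$ is measured, $u\in\mathbb R^m$, $\bar d>0$, and every entry of $(A,B)$ is unknown. The input satisfies $\|u(t)\|\le\bar u$, and the safe set is $\mathcal C=\{x:\|x\|\le r\}$. We put $R=\min\{r,\bar u\}$.

**Definition 1.** The class $\Theta_{n,m}$ consists of the pairs $(A,B)$ with $\|A\|,\|B\|\le1$ such that
$$K=[\,B\;\;AB\;\cdots\;A^{\nu-1}B\,]\quad\text{satisfies}\quad KK^\top\ge\kappa^{-2}I.$$

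The norm bounds fix the units of time and input. The condition on $K$ is the strong controllability used in [8], and it forces $n\le\nu m$.

**Definition 2.** A *controller* with period $\Delta\in[0,1]$ is a causal map from the state path to an input bounded by $\bar u$. If $\Delta>0$, the input is constant on each interval $[k\Delta,(k+1)\Delta)$ and is determined by the path up to $k\Delta$. The controller knows $n,m,\nu,\kappa,r,\bar u,\bar d$. It is *safe* if $x(t)\in\mathcal C$ for all $t\ge0$, all $(A,B)\in\Theta_{n,m}$, and all initial states and measurable disturbances allowed by (1).

A randomized controller may also use a random seed. Memory and computation are unrestricted, and we require only well-posedness. That is, with any linear plant having piecewise constant matrices and a bounded disturbance, the loop has a unique solution, which depends causally and measurably on these data and on the seed.

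We treat two problems together and distinguish them by a factor $\chi$:

- In the *square problem*, $n=\nu m$ and $\chi=1$.
- In the *general problem*, a safe controller is required for every $n$, and $\chi=\sqrt m$.

**Definition 3.** The *resolution time* is
$$\tau=\max\Big\{\Delta,\;\Big(\frac{\chi\bar d}{\bar u}\Big)^{\frac1{\nu-1}},\;\Big(\frac{\chi\bar d}{r}\Big)^{\frac1{\nu-2}}\Big\},\tag{2}$$
where the second entry is omitted if $\nu=1$ and the third if $\nu\le2$.

To interpret (2), consider a chain of $\nu-1$ integrators starting at rest. In time $t$, its output moves by at most $\bar ut^{\nu-1}$, and by at most $rt^{\nu-2}$ if the chain stays in $\mathcal C$. This motion is informative only after it rises above the disturbance level.

**Example 1.** Let $\beta=1/\kappa$ and $\alpha=\sqrt{1-\beta^2}$, and consider
$$\dot z=u,\qquad\dot\xi=\alpha\xi+\beta Qz+d,$$
where $Q$ is an unknown orthogonal $m\times m$ matrix. This is a square problem with $\nu=2$. Any convex enclosure of the possible matrices contains $Q=0$, for which the unstable state $\xi$ cannot be influenced. A design that must be robust over such an enclosure, such as a zonotope, therefore cannot start.

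## III. Probing and Recursive Least Squares Regression

We estimate $K$ rather than $(A,B)$. The reason is that a short pulse displaces the state by approximately $Ka$, for any chosen vector $a$.

**Lemma 1.** *There is $C_1\ge1$, depending only on $\nu$, with the following property. For $T\in(0,\frac12]$ and $a\in\mathbb R^{\nu m}$, there is an input $u=\mathcal M(a,T)$, constant on each of $\nu$ equal parts of $[0,T]$, such that for all $\|A\|,\|B\|\le1$,*
$$\|u(t)\|\le C_1T^{-\nu}\|a\|,\qquad\Big\|\int_0^Te^{A(T-t)}Bu(t)\,dt-Ka\Big\|\le C_1T\|a\|.\tag{3}$$

*Proof.* A polynomial of degree less than $\nu$ with zero integral over each of $\nu$ disjoint intervals has $\nu$ roots, so it vanishes. Hence there are step functions $p_0,\dots,p_{\nu-1}$ on the $\nu$ equal parts of $[0,1]$ such that, for $0\le i,j<\nu$, the integral $\int_0^1\frac{(1-s)^j}{j!}p_i(s)\,ds$ equals one if $i=j$ and zero otherwise.

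Write $a=(a_0,\dots,a_{\nu-1})$ with $a_i\in\mathbb R^m$, and set $u(t)=\sum_iT^{-i-1}p_i(t/T)a_i$. The first bound holds with $C_1=1+\sum_i\sup|p_i|$. Moreover, $\int_0^T\frac{(T-t)^j}{j!}u(t)\,dt=a_j$, so the first $\nu$ Taylor terms of the exponential contribute exactly $Ka$. The remainder has norm at most $2(T-t)^\nu$, whose integral is at most $T^{\nu+1}$. This gives the second bound. ∎

To measure this displacement, we must separate it from the free motion of the plant. Fix an accuracy $\delta\in(0,1)$. A *probe* in a unit direction $\phi\in\mathbb R^{\nu m}$, starting at a state $x_0$, applies zero input for time $\nu T$ and then applies $\mathcal M(s\phi,T)$, where
$$s=\frac{2C_2\chi T}{\delta}\big(\bar d+T^\nu\|x_0\|\big),\qquad C_2=2^{\nu+2}(\nu+1).$$
Let $x_i$ be the state at time $iT$ after the start. The output of the probe is the finite difference
$$y=\frac1s\sum_{i=0}^{\nu+1}(-1)^{\nu+1-i}\binom{\nu+1}{i}x_i.$$
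We measure the size of a state by $\rho(x)=\|x\|+\chi\bar d$.

**Lemma 2.** *Let $\|A\|,\|B\|\le1$. There are $T_0$ and $C_3$, depending only on $\nu$ and $\delta$, such that whenever $\chi T\le T_0$,*
$$y=K\phi+w,\quad\|w\|\le\delta/\chi,\qquad\|x_{\nu+1}-x_0\|\le C_3T\rho(x_0).\tag{4}$$
*Throughout the probe,*
$$\|u\|\le C_3\big(\rho(x_0)+\chi\bar dT^{1-\nu}\big),\qquad\|x\|\le C_3\big(\rho(x_0)+\chi\bar dT^{2-\nu}\big).\tag{5}$$

*Proof.* Take $T_0=\min\{1/(2\nu+2),\,\delta/(2C_1)\}$, so that $\|e^{At}\|\le2$ during the probe.

The free response contributes $(e^{AT}-I)^{\nu+1}x_0$ to $sy$, and this has norm at most $(2T)^{\nu+1}\|x_0\|$. The disturbance contributes at most $2(\nu+1)T\bar d$ to each $x_i$. The input affects only $x_{\nu+1}$. Lemma 1 therefore gives
$$\|sy-sK\phi\|\le C_2T(\bar d+T^\nu\|x_0\|)+C_1Ts\le s\delta/\chi.$$

Since $\|K\|\le\sqrt\nu$ and $C_1T\le1$, we also have
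$$\|x_{\nu+1}-x_0\|\le2(\nu+1)T(\|x_0\|+\bar d)+(\sqrt\nu+1)s.$$
Because $\chi T^\nu\le1$, we have $s\le(2C_2/\delta)T\rho(x_0)$, which completes (4).

Finally, $\|u\|\le C_1sT^{-\nu}$ and $\|x\|\le2\|x_0\|+\bar d+2C_1sT^{1-\nu}$. Substituting $s$ and using $\chi T\le1$ gives (5). ∎

Equation (4) is a linear regression with bounded noise, and each sample multiplies $\rho$ by at most $1+C_3T$. From now on we set $\delta=1/(48\kappa\sqrt\nu)$. We call $a$ a *correction* for $x$ if
$$\|a\|\le2\kappa\|x\|,\qquad\|Ka-x\|\le\tfrac18\|x\|.\tag{6}$$

In the general problem, we record the $\nu m$ coordinate probes and use their outputs as the columns of $\hat K$. Then
$$\|\hat K-K\|\le\sqrt{\nu m}\,\delta/\chi=\frac1{48\kappa}.$$
Thus $\hat K$ has full row rank, its pseudoinverse satisfies $\|\hat K^\dagger\|\le2\kappa$, and $a=\hat K^\dagger x$ is a correction for every $x$.

In the square problem, the probes are $\sqrt m$ times noisier and this argument fails. We instead test only the direction that we intend to use. Start from $\hat K=0$ and $\Gamma=I$. At a state $x$, proceed as follows.

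1. If the smallest singular value of $\hat K$ is below $1/(2\kappa)$, let $\phi$ be a corresponding right singular vector. Otherwise, let $a=\hat K^{-1}x$ and choose a unit vector $\phi$ with $a=\|a\|\phi$.
2. Probe in the direction $\phi$ and compute $\varepsilon=y-\hat K\phi$.
3. If $\|\varepsilon\|>2\delta$, *record* the probe by making the RLS update
$$\hat K\leftarrow\hat K+\frac{\varepsilon\phi^\top\Gamma}{1+\phi^\top\Gamma\phi},\qquad\Gamma\leftarrow\Gamma-\frac{\Gamma\phi\phi^\top\Gamma}{1+\phi^\top\Gamma\phi}.\tag{7}$$

The recorded probes form a history stack in the sense of [4]. Its size is bounded by the classical dead-zone argument [15].

**Lemma 3.** *In the square problem, with $T\le T_0$, at most $\nu m/\delta^2$ probes are ever recorded. Whenever a probe is not recorded, $a$ is defined and is a correction for the state at the start of that probe.*

*Proof.* After $k$ updates, $\hat K$ minimizes
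$$J_k(X)=\|X\|_F^2+\sum_{i=1}^k\|y_i-X\phi_i\|^2,$$
and $J_k(X)=\min J_k+\operatorname{tr}\big[(X-\hat K)\Gamma^{-1}(X-\hat K)^\top\big]$. Adding the next term and completing the square increases the minimum by $\|\varepsilon\|^2/(1+\phi^\top\Gamma\phi)$. Since $\Gamma\le I$, this is at least $2\delta^2$. Hence
$$2\delta^2k\le\min J_k\le J_k(K)\le\nu m+\delta^2k,$$
which proves the first claim.

Since $K$ is square, $\|K\phi\|\ge1/\kappa$ for every unit $\phi$. In the first case of step 1 we therefore have $\|\varepsilon\|\ge1/(2\kappa)-\delta>2\delta$, and the probe is recorded. An unrecorded probe thus comes from the second case, so $\|a\|\le2\kappa\|x\|$. It also satisfies $\|(K-\hat K)\phi\|\le3\delta$, which gives $\|Ka-x\|\le6\kappa\delta\|x\|\le\|x\|/8$. ∎

Lemma 3 requires no excitation and does not assert that $\hat K$ is accurate. Each probe either certifies the next action or uses one of $O(m)$ possible updates.

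## IV. Adaptive Safety-Critical Control

The controller operates in consecutive rounds of two kinds. A *learning round* is one recorded probe. A *correcting round* applies $\mathcal M(-a,T_1)$, where $T_1$ is of constant order and $a$ is a correction for the state at the start of the round.

In the square problem, a correcting round begins with the unrecorded probe that certifies $a$. In the general problem, the $\nu m$ learning rounds come first and no further probes are needed. Inputs are saturated at $\bar u$, although saturation never occurs under the conditions of our first main result.

**Theorem 1.** *There is $C\ge1$ such that the following holds in both problems. If*
$$\Delta\le\frac1{C\chi}\qquad\text{and}\qquad\chi\bar d\le\rho_0:=\frac RC\,e^{-Cm\tau},\tag{8}$$
*then $T$ and $T_1$ can be chosen so that this deterministic controller is safe. It remains safe for all initial states with $\|x(0)\|\le\rho_0$.*

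*Proof.* Decrease $T_0$ so that $2(C_3+1+\kappa C_1)T_0\le\frac18$. Suppose for now that $\chi T\le T_0$ and $T_1\in[T_0/2,T_0]$.

Consider a correcting round from $x$ to $x^+$, and let $x'$ be the state at which the correcting pulse begins. By (4), $\|x'-x\|\le C_3T_0\rho(x)$. Lemma 1 and (6) give
$$\|x^+\|\le2\|x'-x\|+\|(e^{AT_1}-I)x\|+\|x-Ka\|+C_1T_0\|a\|+2T_0\bar d\le\tfrac14\rho(x).\tag{9}$$
Consequently, $\rho(x^+)\le\max\{\rho(x),2\rho_0\}$.

A learning round multiplies $\rho$ by at most $1+C_3T$, and there are at most $\nu m/\delta^2$ such rounds. Since $\rho(x(0))\le2\rho_0$, every round starts with
$$\rho(x)\le2\rho_0e^{C_4mT},\qquad C_4=C_3\nu/\delta^2.$$
During a correcting pulse, (3) bounds the state and input by a constant multiple of $\rho(x)$. Combining this with (5), we obtain at all times
$$\|u\|\le C_5\big(\rho_0e^{C_4mT}+\chi\bar dT^{1-\nu}\big),\qquad\|x\|\le C_5\big(\rho_0e^{C_4mT}+\chi\bar dT^{2-\nu}\big).\tag{10}$$
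Round lengths are bounded below, so the rounds cover $[0,\infty)$.

It remains to choose the durations. Put
$$\Lambda=\max\{2C_5,\nu\},\qquad c_0=\frac{T_0}{2\Lambda},\qquad\tau'=\max\{\tau,c_0/m\}.$$
We claim that $\chi\tau'\le c_0$ when $C$ is large. This is immediate if $\tau'$ equals $c_0/m$ or $\Delta$. Otherwise, (2) and (8) give $\tau^j\le\chi\bar d/R\le e^{-Cm\tau}$ for some $1\le j<\nu$. If $\chi\tau>c_0$, then $\tau>c_0/\sqrt m$, and hence
$$(c_0/\sqrt m)^\nu\le e^{-Cc_0\sqrt m}\le\nu!\,(Cc_0\sqrt m)^{-\nu}.$$
This is false for large $C$, uniformly in $m$, which proves the claim.

Choose $T\in[\Lambda\tau',2\Lambda\tau']$ and $T_1\in[T_0/2,T_0]$. If $\Delta>0$, take both to be multiples of $\nu\Delta$, which is possible because $\nu\Delta\le\Lambda\tau'\le T_0/2$. Then $\chi T\le T_0$ and $mT\le2\Lambda m\tau+1$.

For large $C$, the first term in each bound of (10) is at most $R/2$. If the exponent of $T$ in a second term is negative, (2) and $T\ge\Lambda\tau$ bound that term by $\bar u/2$ or $r/2$, respectively. If the exponent is nonnegative, the term is at most $C_5\rho_0\le R/2$. Thus $\|u\|\le\bar u$ and $\|x\|\le r$ at all times. ∎

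With a known model, correcting rounds alone give safety for $R\gtrsim\bar d$ and small $\Delta$. The factor $\chi e^{Cm\tau}$ is therefore the cost of learning. When $\Delta=0$, a simple sufficient condition for (8) is
$$R\ge Ce^C\chi m^{\nu-1}\bar d,\tag{11}$$
since it implies $m\tau\le1$.

**Remark 1.** For $\Delta=0$, the controller can act as a safety filter. Whenever a round ends with $\|x\|<\rho_0$, any nominal input bounded by $\bar u$ may be applied until $\|x\|=\rho_0$. The next round then starts with $\rho(x)\le2\rho_0$, so the proof is unchanged. Under (11), $\rho_0$ is at least a fixed fraction of $R$, independent of dimension.

A polynomial bound also holds without controllability, although we do not determine its best degree.

**Theorem 2.** *There are $C$ and $\ell$, depending only on $\kappa$, such that the following holds for $\Delta=0$ and all $n,m$. If $R\ge Cm^\ell\bar d$, then one deterministic controller keeps (1) in $\mathcal C$ for every plant with $\|A\|,\|B\|\le1$ that admits a gain $F$ with*
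$$\|F\|\le\kappa,\qquad\|e^{(A+BF)t}\|\le\kappa e^{-t/\kappa}\quad(t\ge0).$$

*Proof.* Constants in this proof depend only on $\kappa$. Let $H=\kappa\log(16\kappa)$, and choose $\ell$ and $\eta\in(0,1)$ so that
$$(1+\kappa^2)\Big(\eta e^H+\sum_{j\ge\ell}\frac{H^j}{j!}\Big)\le\frac1{32}.$$

Lemmas 1 and 2 do not use controllability. Apply them with $\ell$ in place of $\nu$, and with $\chi=\sqrt m$, $\delta=\eta/\sqrt\ell$, and $T=T_0/m$. The $\ell m$ coordinate probes estimate each $A^jB$, $j<\ell$, within $\eta$. Meanwhile the state and input are $O(m^\ell\bar d)$, and the final state is $O(\sqrt m\,\bar d)$.

Now repeat the following cycle. Apply zero input for time $\ell T_2\le\frac12$, and call the resulting state $x$. For $j<\ell$, the $j$th backward difference quotient with step $T_2$ equals
$$\big((I-e^{-AT_2})/T_2\big)^jx+O(\bar d).$$
For a small constant $T_2$, this estimates $A^jx$ within $\eta\|x\|+O(\bar d)$.

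Insert these estimates into the terms with $j<\ell$ of the undisturbed response
$$\sum_{j\ge0}\frac{H^j}{j!}A^jx+\sum_{j\ge0}A^jB\int_0^H\frac{(H-t)^j}{j!}u(t)\,dt.$$
The result predicts the state after time $H$ within $\|x\|/32+O(\bar d)$, uniformly over inputs bounded by $\kappa^2\|x\|$. One such input is $Fe^{(A+BF)t}x$, whose undisturbed endpoint has norm at most $\|x\|/16$.

Apply an input from this set that minimizes the predicted norm to within $\bar d$. The actual endpoint has norm at most $\|x\|/8+O(\bar d)$. The zero-input phase at most doubles the norm and adds $\bar d$, so a full cycle divides the norm by four and adds $O(\bar d)$. The state and input therefore remain $O(\sqrt m\,\bar d)$ during all cycles. ∎

Theorem 1 also has a local consequence for nonlinear plants, whatever their number of unknown parameters.

**Corollary 1.** *Let $\Delta=0$ and $\dot x=f(x,u)+d$, where $f$ is unknown and $f(0,0)=0$. Suppose the Jacobian of $f$ is $1$-Lipschitz on $\{\|x\|,\|u\|\le1\}$ and belongs to $\Theta_{n,m}$ at the origin. Then one controller keeps $\|x\|,\|u\|\le1$ for all such plants whenever the initial state and disturbance are bounded by $c\,m^{1-2\nu}$.*

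*Proof.* Let $G=Ce^Cm^{\nu-1/2}$ and $r=\bar u=1/(4G)$. Use the controller for the general problem with disturbance bound $r/G=4r^2$, as allowed by (11). Suppose the initial state and true disturbance are bounded by $r^2$. While $\|x\|\le2r$, the linearization error is at most $5r^2/2$, so the trajectory satisfies (1) with the design bound. Hence $\|x\|\le r$, and by continuity the norm never reaches $2r$. ∎

## V. Limits of Safety and Set-Membership Identification

We next show that the factor $e^{Cm\tau}$ cannot be avoided. With $\alpha,\beta$ as in Example 1, consider
$$\dot z_i=z_{i-1}\;\;(1\le i<\nu),\qquad\dot\xi=\alpha\xi+\beta Qz_{\nu-1}+d,\qquad z_0=u,\tag{12}$$
where $z_i\in\mathbb R^m$, $Q$ has orthonormal rows, and $x=(z_1,\dots,z_{\nu-1},\xi)$.

Here $\|A\|,\|B\|\le1$ and $K=\operatorname{diag}(I,\dots,I,\beta Q)$, so the plant satisfies Definition 1. For $\nu\ge2$, the input matrix is known and the unknowns enter the drift linearly, as in [4]. The first lemma identifies states from which this plant cannot be saved.

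**Lemma 4.** *Suppose that at some time a unit vector $p$ satisfies $p^\top Qz_i=0$ for $1\le i<\nu$ and $p^\top\xi>\alpha^{-\nu}R$. If $d=0$ thereafter, then safety is violated under every input bounded by $\bar u$.*

*Proof.* If $R=r$, the state is already outside $\mathcal C$. If $R=\bar u$, let $\zeta=\xi+\beta Q\sum_{i=1}^{\nu-1}\alpha^{i-\nu}z_i$. Differentiation gives $\dot\zeta=\alpha\zeta+\beta\alpha^{1-\nu}Qu$, so
$$\tfrac{d}{dt}\,p^\top\zeta\ge\alpha\,(p^\top\zeta-\alpha^{-\nu}\bar u).$$
Initially $p^\top\zeta=p^\top\xi>\alpha^{-\nu}\bar u$. Thus $\zeta$, and hence $x$, is unbounded. ∎

For $m\ge8\nu$, define $N=\lfloor m/(4\nu)\rfloor-1$. Then
$$N\ge\frac m{12\nu},\qquad\nu(N+1)\le\frac m4.\tag{13}$$

The second lemma says that a smooth curve is thin in some direction. Its proof adapts the Gaussian method behind Nazarov's estimate for curves whose convex hull contains a ball; see [16]. We use the Gaussian correlation inequality [17]: the centered Gaussian measure of an intersection of closed symmetric convex sets is at least the product of their measures.

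**Lemma 5.** *Let $m\ge8\nu$, $1\le j\le\nu$, and $0<t_*\le N\sigma$. Suppose $z:[0,t_*]\to\mathbb R^m$ has an absolutely continuous $(j-1)$th derivative and $\|z^{(j)}\|\le L$ almost everywhere. For any subspace $W$ of dimension at most $\nu$, there is a unit vector $v\perp W$ with*
$$|v^\top z(t)|\le10L\sigma^j/\sqrt m\qquad(0\le t\le t_*).$$

*Proof.* Split $[0,t_*]$ into $N$ equal intervals $I_k$. Let $V$ be the space of vectors orthogonal to $W$ and to $z,\dots,z^{(j-1)}$ at all left endpoints. By (13), its dimension satisfies $D\ge3m/4\ge N$. For $g\in V$ and $t\in I_k$, Taylor's formula gives
$$|g^\top z(t)|\le\sigma^{j-1}X_k(g),\qquad X_k(g)=\int_{I_k}|g^\top z^{(j)}(s)|\,ds.$$

Let $g$ be standard Gaussian in $V$. Since $\mathbb EX_k\le L\sigma$, the symmetric convex set $\{X_k\le2L\sigma\}$ has probability at least $\frac12$. All $N$ conditions therefore hold together with probability at least $2^{-N}$. On the other hand,
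$$\mathbb P\big(\|g\|^2\le D/16\big)\le e^{D/2}\,\mathbb Ee^{-8\|g\|^2}=(e/17)^{D/2}<2^{-N}.$$
Some $g$ thus satisfies all the conditions and has $\|g\|>\sqrt D/4\ge\sqrt m/5$. Take $v=g/\|g\|$. ∎

These lemmas give our second main result. Its proof reveals an orthogonal matrix a few directions at a time, as in oracle lower bounds [18] and in [8]. A continuous input can visit every direction in an arbitrarily short time, so the additional step is to let the disturbance cancel the directions not yet revealed.

**Theorem 3.** *There is $c>0$ such that, if*
$$R<c\,\bar d\,e^{cm\tau},\tag{14}$$
*then the corresponding problem, square or general, has no safe deterministic solution. In the square problem, every randomized controller violates safety with probability at least $2/3$ for some fixed plant, initial state, and causal disturbance rule.*

*Proof.* Start (12) from $z_i(0)=0$ for $1\le i<\nu$ and $\xi(0)=\bar de_1$. If $\bar d>r$, this state is unsafe. If $\bar d>\alpha^{-\nu}R$, Lemma 4 applies at time zero with $Q=I$. Assume that neither holds. If $\tau=0$ or $m<8\nu$, then $m\tau$ is bounded by a constant, and (14) is impossible for small $c$. We may therefore assume $\tau>0$ and $m\ge8\nu$. We also require $c\le\min\{\alpha^\nu/2,\,\alpha/(240\nu)\}$.

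*Square problem.* Let $\sigma=\Delta$ if $\tau=\Delta$, and $\sigma=\tau/2$ otherwise. Put $t_k=k\sigma$. Draw $Q$ uniformly from the orthogonal group, independently of the controller's seed.

We build nested subspaces $V_0\subset\dots\subset V_N$ with $\dim V_k=\nu(k+1)$. At time $t_k$, include $z_1(t_k),\dots,z_{\nu-1}(t_k)$ in $V_k$. If $\tau=\Delta$, also include the held input $u(t_k)$. Use Gram–Schmidt, and fill any remaining dimensions from the standard basis. Let $P_k$ be the orthogonal projection onto $V_k$. On $[t_k,t_{k+1})$, for $k<N$, choose
$$d=-\beta Q(I-P_k)z_{\nu-1},\qquad\text{so that}\qquad\dot\xi=\alpha\xi+\beta QP_kz_{\nu-1}.\tag{15}$$
Well-posedness defines this trajectory interval by interval. Set $d=0$ after $t_N$.

We check that $\|d\|\le\bar d$ as long as $\|x\|\le2r$. The signals $(I-P_k)z_i$ form an integrator chain that starts from rest at $t_k$ and is driven by $(I-P_k)u$.

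- If $\tau=\Delta$, the driving signal is zero, so $d=0$.
- Otherwise, if $\tau$ is the second entry of (2), then $\|d\|\le\bar u\sigma^{\nu-1}\le\bar d$.
- In the remaining case $\nu\ge3$, and $\|d\|\le2r\sigma^{\nu-2}\le\bar d$.

If $\|x\|$ reaches $2r$, safety has been violated and the actual disturbance can be switched off. It therefore suffices to show that the trajectory defined by (15) is unsafe with probability at least $2/3$.

Let $v_1,v_2,\dots$ be the orthonormal vectors in their order of construction. By (15), each $v_i$ is a function of the seed and of $Qv_1,\dots,Qv_{i-1}$. Conditional on these, rotation invariance makes $Qv_i$ uniform on the unit sphere orthogonal to its predecessors. Hence $QV_N$ is a uniformly distributed subspace of dimension at most $m/4$.

The squared length of the projection of $e_1$ onto $QV_N$ has mean at most $1/4$, so it is at most $3/4$ with probability at least $2/3$. On this event there is a unit vector $p\perp QV_N$ with $p^\top e_1\ge\frac12$. By (15), $\xi(t_N)\in\bar de^{\alpha t_N}e_1+QV_N$. Since $t_N\ge m\tau/(24\nu)$, condition (14) gives
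$$p^\top\xi(t_N)\ge\tfrac12\bar de^{\alpha t_N}>\alpha^{-\nu}R.$$
Also $z_i(t_N)\in V_N$ for $1\le i<\nu$, so Lemma 4 applies. Averaging over $Q$ yields a fixed plant with failure probability at least $2/3$. For a deterministic controller, failure on that plant is certain.

*General problem.* If $\tau=\Delta$, the square case already gives the claim. Otherwise $\tau^j=\sqrt m\,\bar d/L$, where $j\ge1$ and $(L,j)$ is either $(\bar u,\nu-1)$ or $(r,\nu-2)$. Take $\xi$ scalar and $\sigma=\tau/20$.

Run the deterministic controller on the auxiliary plant with $Q=0$ and $d=0$. Stop at $N\sigma$ or when $\|x\|$ first reaches $2r$, whichever is earlier, and call this time $t_*$. On $[0,t_*]$, we have $\xi(t)=\bar de^{\alpha t}$ and $\|z_{\nu-1}^{(j)}\|\le2L$. Lemma 5 gives a unit vector $v$, orthogonal to $z_1(t_*),\dots,z_{\nu-1}(t_*)$, such that
$$|v^\top z_{\nu-1}(t)|\le20L\sigma^j/\sqrt m\le\bar d.$$

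The plant with $Q=v^\top$ and the admissible disturbance $d=-\beta v^\top z_{\nu-1}$ has the same closed-loop trajectory up to $t_*$. Set $d=0$ afterward. Either this trajectory has already left $\mathcal C$, or $t_*=N\sigma\ge m\tau/(240\nu)$. In the latter case, (14) gives $\xi(t_*)>\alpha^{-\nu}R$, and Lemma 4 applies with $p=1$. ∎

For the square problem with $\Delta\le1/C$, conditions (8) and (14) differ only in their constants. In the general problem they also differ by a prefactor $\sqrt m$, which does not affect the following rates.

**Corollary 2.** *Let $m\ge2$ and $\nu\ge2$. Let $G$ be the infimum of $R/\bar d$ for which a safe deterministic solution exists with $r=\bar u=R$. There are constants $c'$ and $C$ such that, in both problems:*

1. *If $\Delta\le c'(\log m)/m$, then $G\asymp\chi\,(m/\log m)^{\nu-1}$.*
2. *For the same periods and $\nu\ge3$, the infimum of $r/\bar d$ when $\bar u$ may be arbitrarily large is $\asymp\chi\,(m/\log m)^{\nu-2}$.*
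3. *If $\Delta\le1/(C\chi)$, then $1+\log G\asymp\log m+m\Delta$.*

*Proof.* Let $C$ and $c$ be as in Theorems 1 and 3. Put $\gamma=r/(\chi\bar d)$, with $j=\nu-1$ in part 1 and $j=\nu-2$ in part 2.

For the upper bounds, take $\gamma=(2Cm/\log m)^j$ and $c'=1/(2C)$. In part 2, also take $\bar u$ sufficiently large. Then $R=r$ and $\tau=(\log m)/(2Cm)$. Since $\log m\le\sqrt m$, we have $Ce^{Cm\tau}=C\sqrt m\le\gamma$ and $\Delta\le1/(C\chi)$. Theorem 1 applies.

For the lower bounds, suppose $\gamma\le(\lambda m/\log m)^j$ with $\lambda\le\log2$. Then $R/\bar d\le m^\nu$ and $m\tau\ge(\log m)/\lambda$. For a small constant $\lambda$, we have $cm^{c/\lambda}>m^\nu$ for every $m\ge2$, so (14) holds.

In part 3, the lower bound follows from $G\ge1$, from $G\ge ce^{cm\Delta}$, and from the preceding lower bound, which holds for every $\Delta$. For the upper bound, take $\gamma=Cm^{\nu-1}e^{C(1+m\Delta)}$. Then $m\tau\le1+m\Delta$, and (8) holds. ∎

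Thus, for fixed $\nu\ge2$ and $\kappa$, the cost is polynomial in $m$ exactly when $\Delta=O((\log m)/m)$. A fixed period gives an exponential lower bound of the kind found in [8].

Lemma 5 also limits uncertainty quantification. Call a plant *consistent* with a trajectory if it produces that trajectory under some admissible disturbance. A guaranteed set-based estimate must contain every consistent plant.

**Proposition 1.** *Let $n=\nu m$ and $m\ge8\nu$. For every deterministic controller, some closed-loop trajectory is consistent until time*
$$c\,m\,(\sqrt m\,\bar d/\bar u)^{1/\nu}$$
*with two plants $(A_\pm,B)\in\Theta_{n,m}$ satisfying $\|A_+-A_-\|=2$.*

*Proof.* Run the controller from rest on the undisturbed chain $\dot z_i=z_{i-1}$, $1\le i\le\nu$, with $z_0=u$. Apply Lemma 5 to $z_\nu$ with $j=\nu$, $L=\bar u$, and $\sigma^\nu=\sqrt m\,\bar d/(10\bar u)$. This gives a unit vector $v$ with $|v^\top z_\nu|\le\bar d$ on $[0,N\sigma]$.

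Define $A_\pm$ by adding $\pm e_1v^\top z_\nu$ to $\dot z_1$. Both matrices have norm at most one, and both plants have $K=I$. An admissible disturbance cancels the added term. The claim follows from (13). ∎

The distance $2$ is the largest that the prior allows. At the optimal input bound $\bar u\asymp\bar d\,(m/\log m)^{\nu-1}$, the uncertainty in $A$ can therefore keep its full diameter for a time $\gtrsim m^{3/(2\nu)}$. The controller of Theorem 1 is safe throughout, and its learning rounds last only $O(\log m)$ in total.

**Example 2.** Return to Example 1 with $\Delta=0$, so that $\tau=\bar d/\bar u$. The square case of Theorem 3 uses exactly this family. If $r$ is a sufficiently large constant multiple of $\bar d$, the least sufficient input bound is $\asymp m\bar d$. If $r=\bar u$, the least common radius is $\asymp m\bar d/\log m$. Enlarging the safe set by a factor nearly linear in $m$ thus saves only a logarithmic factor in actuator authority.

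## VI. Discussion and Conclusions

For linear plants with a fixed controllability index and conditioning, we determined the disturbance level at which safe adaptation becomes possible. A controller must resolve on the order of $m$ directions, each takes time $\tau$, and unstable motion grows in the meantime. Fast sampling makes the resulting cost polynomial, and each additional integrator between the input and the uncertainty multiplies it by $m/\log m$. In the square problem, RLS attains this limit by certifying individual actions, without an excitation assumption or a common barrier function.

The results assume exact state measurements, a known disturbance bound, and ball constraints. The constants depend on $\nu$ and $\kappa$ and have not been optimized. Theorem 2 and Corollary 1 are upper bounds only. It remains open whether randomization removes the factor $\sqrt m$ in the general problem, and what the sharp limits are for nonlinear plants away from an equilibrium.
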